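\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dt}{{\det}_2}

\title{\bf Linear-Quadratic Mean Field Control with Nonuniform Agents:\\ Exact Solvability by the Wiener--Hopf Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the consistency equations of discounted linear quadratic (LQ) mean field social optimization are solvable. The population may contain a continuum of types, with indefinite state weights, unbounded coefficients and no common stability margin. We prove that there is never more than one solution, and that a solution exists for all initial means if and only if a certain determinant has no imaginary zeros. With a common stability margin, $2d$ imaginary zeros impose exactly $d$ linear conditions on the initial means. The theorem of Chen and Huang is the case of one type and $d=0$. We also give a geometrically convergent numerical method and an extension to mean field games.
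\end{abstract}

\section{Introduction}

In mean field social optimization, many weakly coupled agents cooperate to minimize the sum of their costs. For the discounted LQ model, Huang, Caines and Malham\'e \cite{HCM12} reduced the design of decentralized strategies to the Social Certainty Equivalence (SCE) equation system, which has one pair of ordinary differential equations for each type of agent. They obtained solvability from a contraction condition and, for uniform agents, from a sign condition on the coupling. For uniform agents, Chen and Huang \cite{CH18} replaced these by the requirement that a Hamiltonian matrix have no imaginary eigenvalues.

Later work on uniform agents added coupling in the dynamics and characterized uniform stabilization \cite{WZ19,WZZ20}. For indefinite weights, the absence of imaginary eigenvalues remains a hypothesis in \cite[Theorem 2.7]{WZ19}. On a finite horizon there are results on asymptotic solvability \cite{HY21}, a continuum of types \cite{FHH23} and graphon coupling \cite{XGH24}. Ergodic graphon control is solved in \cite{BCJ26} for agents with common system matrices, under stabilizability and positivity assumptions; that model also allows multiplicative noise, which we do not consider.

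Here we study nonuniform agents on the infinite horizon. Each agent has a type $\theta_i$ in a Euclidean space, and the limiting distribution of the types is a Borel probability measure $F$. The dynamics and costs are
\begin{align}
dx_i&=(A_{\theta_i}x_i+B_{\theta_i}u_i)dt+DdW_i,\qquad 1\le i\le N,\label{dyn}\\
J_i&=E\int_0^\infty e^{-\rho t}\Big[\Big|x_i-\frac1N\sum_{j=1}^N\Gamma(\theta_i,\theta_j)x_j-\eta_{\theta_i}\Big|^2_{Q_{\theta_i}}+|u_i|^2_{R_{\theta_i}}\Big]dt,\label{cost}
\end{align}
where $x_i\in\R^n$, $u_i\in\R^{n_1}$, $\rho>0$, $|z|_Q^2=z^TQz$, and the $W_i$ are independent Brownian motions. The social cost is $\sum_iJ_i$. All coefficients are real and Borel measurable. The functions $Q,\Gamma,\eta$ are bounded, $Q_\theta$ is symmetric but may be indefinite, and $R_\theta>0$. No bound is imposed on $A_\theta,B_\theta,R_\theta$.

Put $b_\theta=B_\theta R_\theta^{-1/2}$ and $M_\theta=b_\theta b_\theta^T$. Let $\Pi_\theta$ be the symmetric solution of
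\begin{equation}\label{ARE}
\rho\Pi_\theta=\Pi_\theta A_\theta+A_\theta^T\Pi_\theta-\Pi_\theta M_\theta\Pi_\theta+Q_\theta
\end{equation}
for which $\cA_\theta=A_\theta-M_\theta\Pi_\theta-\frac\rho2I$ is stable; it exists under the assumption (SA) below. Set $X=L^2(F;\C^n)$ and $U=L^2(F;\C^{n_1})$, and let $X_\infty$ consist of the real bounded elements of $X$. A matrix function written without its subscript acts by multiplication, and $\Gamma$ acts as the integral operator with kernel $\Gamma(\theta,\vartheta)$. The SCE equation system is
\begin{align}
\frac{d\bar x_\theta}{dt}&=(A_\theta-M_\theta\Pi_\theta)\bar x_\theta-M_\theta s_\theta,\qquad \bar x_\theta(0)=\xi_\theta,\label{S1}\\
\frac{ds_\theta}{dt}&=(K\bar x)_\theta+(\rho I-A_\theta^T+\Pi_\theta M_\theta)s_\theta+\zeta_\theta,\label{S2}
\end{align}
where $\xi\in X_\infty$ is given, $s_\theta(0)$ is to be selected by a growth condition, and
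\begin{equation}\label{QG}
K=Q_\Gamma:=\Gamma^*Q+Q\Gamma-\Gamma^*Q\Gamma,\qquad \zeta=(I-\Gamma^*)Q\eta .
\end{equation}
These are the optimality equations for the means in the infinite population, with costate $\Pi_\theta\bar x_\theta+s_\theta$. When only $A_\theta$ depends on the type, they are the system of \cite{HCM12}, and $K\bar x$ is a constant matrix applied to $\int\bar x_\theta\,dF$. When there is one type, \cite[Theorem 5]{CH18} gives a unique solution of exponential order less than $\rho/2$, provided that
\begin{equation}\label{H}
H=\begin{bmatrix}\cA&-M\\K&-\cA^T\end{bmatrix}
\end{equation}
has no imaginary eigenvalues.

\subsection{Approach and Contributions}

For a continuum of types, $H$ is an operator whose spectrum can contain the whole imaginary axis. We therefore do not split its spectrum. We reduce \eqref{S1}--\eqref{S2} to a Wiener--Hopf equation with a self-adjoint symbol and study the determinant $\Delta$ of that symbol. For common $Q$ and $\Gamma$, the zeros of $\Delta$ are those of an $n\times n$ determinant, whatever the distribution $F$. Under an integrability assumption, which is automatic for one type, we prove the following.

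\begin{enumerate}
\item Uniqueness requires no spectral condition. Existence for all $\xi$ is equivalent to the absence of imaginary zeros of $\Delta$, and each such zero yields an explicit $\xi$ with no solution (Theorem \ref{main}).
\item If the types have a common stability margin, $\Delta$ has an even number $2d$ of imaginary zeros, and the solvable $\xi$ form an affine space of codimension exactly $d$ (Theorem \ref{count}).
\item For a common $Q\ge0$ and any common $\Gamma$, no contraction condition is needed. The system is uniquely solvable unless almost all $A_\theta$ share an eigenvalue with real part $\rho/2$, and the exceptions are described exactly (Theorem \ref{psd}).
\end{enumerate}

Frequency conditions and Toeplitz operators are classical tools of LQ control \cite{W71,Y74,WW97}. For bounded coefficients with a common stability margin, the sufficiency part of Theorem \ref{main} can also be deduced from Yakubovich's frequency theorem in Hilbert space \cite{Y74}. That theorem assumes stabilizability of the whole system, which may fail here (Example \ref{osc}). For finitely many types, Theorem \ref{count} amounts to counting the dimension of a stable subspace; in general we use the index theorem of Gohberg and Krein \cite{GK60}. Our proofs of uniqueness and nonexistence adapt the Hartman--Wintner argument that excludes eigenvalues of self-adjoint Toeplitz operators \cite{HW54}. We apply it to operator symbols and to functions with a pole on the imaginary axis.

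Section \ref{sec:soc} contains the three theorems and the numerical method. Games are treated in Section \ref{sec:mfg}, examples are worked out in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

\section{Solution of the Social Optimization Problem}\label{sec:soc}

\subsection{Preliminaries on Wiener--Hopf Operators}

Let $E$ be a separable complex Hilbert space, with inner product linear in the first argument. Functions on $(0,\infty)$ are extended by zero, and $\hat v(\lambda)=\int_\R e^{-\lambda t}v(t)dt$. Let $H^2_+(E)$ and $H^2_-(E)$ be the transforms on $i\R$ of $L^2(0,\infty;E)$ and $L^2(-\infty,0;E)$, with orthogonal projections $P_\pm$. By the F. and M. Riesz theorem, an element of $H^2_+(E)$ that vanishes on a set of positive measure is zero. For a bounded operator function $\Psi$ on $i\R$, the Wiener--Hopf operator $W(\Psi)$ acts on $L^2(0,\infty;E)$ by $\hat v\mapsto P_+\Psi\hat v$.

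For a Hilbert--Schmidt (HS) operator $S$, we use the regularized determinant $\dt(I+S)$ \cite[Ch.~9]{S05}. It is analytic in $S$ for the HS norm and invariant under transposition. It vanishes exactly when $I+S$ is not invertible, equivalently not injective. For $S$ of finite rank it equals $\det(I+S)e^{-\tr S}$.

\begin{proposition}\label{index}
Suppose that $\Psi(i\omega)$ is invertible for all $\omega\in\R$, and that $\Psi(i\omega)-I$ is continuous and vanishes at infinity in the HS norm. Then $W(\Psi)$ is Fredholm, and
\[
\operatorname{ind}W(\Psi)=\frac1{2\pi}\big[\arg\dt\Psi(i\omega)\big]_{\omega=-\infty}^{\infty}.
\]
\end{proposition}

\begin{proof}
For $\dim E<\infty$, with $\det$ in place of $\dt$, this is the Gohberg--Krein theorem \cite{GK60,BS06}. The exponential factor in $\dt$ does not change the winding number. With our transform, the isometry with symbol $(\lambda-1)/(\lambda+1)$ has index and winding number $-1$, which fixes the sign.

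In general, take finite rank orthogonal projections $P_j\to I$ strongly. Then $\Psi_j=I+P_j(\Psi-I)P_j$ tends to $\Psi$ in the HS norm, uniformly in $\omega$. Hankel operators with continuous matrix symbols are compact \cite{BS06}, so the limits $P_-\Psi P_+$ and $P_+\Psi P_-$ are compact. Hence $W(\Psi^{-1})$ inverts $W(\Psi)$ modulo compact operators. For large $j$, the symbols $\Psi$ and $\Psi_j$ give the same index and the same winding number.
\end{proof}

\begin{lemma}\label{real}
Let $p\in H^2_+(E)$ and $h\in H^2_-(E)$. If $(1+i\omega)\langle p(i\omega),h(i\omega)\rangle$ is purely imaginary for almost every $\omega$, then $\langle p,h\rangle=0$ almost everywhere.
\end{lemma}

\begin{proof}
The function $\langle p,h\rangle$ is integrable. Its inverse transform is $\chi(t)=\int\langle\check p(t+r),\check h(r)\rangle dr$, where $\check p,\check h$ are the inverse transforms of $p,h$. Thus $\chi(t)=0$ for $t<0$, and the tempered distribution $\chi+\chi'$ is supported in $[0,\infty)$. Its transform is purely imaginary, so it equals the negative conjugate of its own reflection. It is therefore supported at $0$, and $(1+i\omega)\langle p,h\rangle$ is a polynomial in $\omega$. Integrability of $\langle p,h\rangle$ forces this polynomial to vanish.
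\end{proof}

\subsection{Transformation to a Wiener--Hopf Equation}

Throughout the paper we impose, type by type, a slightly weaker form of the standing assumption of \cite{CH18}.

\medskip\noindent
(SA) For almost every $\theta$, the pair $(A_\theta-\frac\rho2I,B_\theta)$ is stabilizable, and
$\left[\begin{smallmatrix}A_\theta-\frac\rho2I&-M_\theta\\-Q_\theta&-A_\theta^T+\frac\rho2I\end{smallmatrix}\right]$
has no imaginary eigenvalues.
\medskip

Then $\Pi_\theta$ exists and is unique \cite[Theorems 13.5, 13.6]{ZDG96}. It depends continuously on the coefficients of \eqref{ARE}, so it is measurable. Define $L_\theta(\lambda)=(\lambda I-\cA_\theta)^{-1}b_\theta$. We use two conditions on the population.

\medskip\noindent
(A) $\displaystyle\ \kappa:=\operatorname*{ess\,sup}_\theta\,\sup_{\omega\in\R}|L_\theta(i\omega)|<\infty$ and $\displaystyle\int\!\!\int_0^\infty|e^{\cA_\theta t}|^2dt\,dF(\theta)<\infty$.

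\medskip\noindent
(U) There are $c>0$ and $0<\alpha\le\rho/2$ such that $|b_\theta|\le c$ and $|e^{\cA_\theta t}|\le ce^{-\alpha t}$ for all $t\ge0$ and almost every $\theta$.
\medskip

Condition (U) implies (A). It holds for finitely many types, and for continuous coefficients satisfying (SA) at every point of a compact set of types. For $Q_\theta\ge qI>0$, condition (A) follows from $\int\tr\Pi_\theta\,dF<\infty$ alone; see Theorem \ref{psd}.

Let $\tilde x=e^{-\rho t/2}\bar x$ and $\tilde s=e^{-\rho t/2}s$. Then \eqref{S1}--\eqref{S2} reads
\begin{equation}\label{sys}
\tilde x_\theta'=\cA_\theta\tilde x_\theta-M_\theta\tilde s_\theta,\qquad
\tilde s_\theta'=(K\tilde x)_\theta-\cA_\theta^T\tilde s_\theta+e^{-\rho t/2}\zeta_\theta,\qquad \tilde x(0)=\xi.
\end{equation}

\begin{definition}
A solution is a jointly measurable family with $\tilde x\in L^2(0,\infty;X)$ such that, for almost every $\theta$, the pair $(\tilde x_\theta,\tilde s_\theta)$ is locally absolutely continuous, is square integrable, and satisfies \eqref{sys}. Families that agree for almost every $\theta$ are identified.
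\end{definition}

For one type this class contains the class $C_{\rho/2}$ of \cite{CH18}, which consists of the continuous functions of exponential order less than $\rho/2$. The second part of (A) is necessary for solvability for all $\xi$ even when $K=0$ and $\zeta=0$.

Unless stated otherwise, $K$ is any self-adjoint integral operator on $X$ with a real bounded kernel, and $\zeta$ is any element of $X_\infty$. This includes \eqref{QG}. Note that $K$ maps $X$ continuously into $L^\infty(F;\C^n)$. Define
\begin{equation}\label{Phi}
\Phi(\lambda)=I-L(-\lambda)^TKL(\lambda),\qquad \Delta(\lambda)=\dt\Phi(\lambda).
\end{equation}
On the imaginary axis $L(-\lambda)^T=L(\lambda)^*$, so $\Phi(i\omega)$ is a self-adjoint operator on $U$. Under (A), the kernel $L_\theta(i\omega)^*K(\theta,\vartheta)L_\vartheta(i\omega)$ is bounded, is continuous in $\omega$, and tends to zero as $|\omega|\to\infty$. By dominated convergence,
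\begin{equation}\label{cont}
\Phi(i\omega)-I\ \text{ is continuous and vanishes at infinity in the HS norm.}
\end{equation}

\begin{remark}
If the kernel of $K$ is a constant matrix $K_0$, then $\Phi-I$ has rank at most $n$, and
\begin{equation}\label{G}
\Delta=\det(I_n-GK_0)\,e^{\tr GK_0},\qquad G(\lambda)=\int L_\theta(\lambda)L_\theta(-\lambda)^TdF(\theta).
\end{equation}
For one type, taking a Schur complement gives
\begin{equation}\label{schur}
\det(\lambda I-H)=\det(\lambda I-\cA)\det(\lambda I+\cA^T)\det(I_n-G(\lambda)K_0).
\end{equation}
The imaginary zeros of $\Delta$ are then the imaginary eigenvalues of $H$, with their multiplicities.
\end{remark}

For $v\in L^2(0,\infty;U)$ and $f\in L^2(0,\infty;X)$, define the mutually adjoint operators
\[
(\cL v)_\theta(t)=\int_0^te^{\cA_\theta(t-\tau)}b_\theta v_\theta(\tau)d\tau,\qquad
(\cL^*f)_\theta(t)=\int_t^\infty b_\theta^Te^{\cA_\theta^T(\tau-t)}f_\theta(\tau)d\tau .
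\]
The transforms of these functions are $L\hat v$ and $P_+L^*\hat f$. Hence $\|\cL\|\le\kappa$ and
\[
T:=I-\cL^*K\cL=W(\Phi).
\]

\begin{lemma}\label{red}
Assume (A), and let $\xi$ be bounded and possibly complex. The map $(\tilde x,\tilde s)\mapsto v=-b^T\tilde s$ is a bijection from the solutions of \eqref{sys} onto the solutions $v\in L^2(0,\infty;U)$ of
\begin{equation}\label{WH}
Tv=g,\qquad g=\cL^*\big(Ke^{\cA t}\xi+e^{-\rho t/2}\zeta\big).
\end{equation}
This does not require $K$ to be self-adjoint.
\end{lemma}

\begin{proof}
By (A), $e^{\cA t}\xi\in L^2(0,\infty;X)$. Given a solution, put $f=K\tilde x+e^{-\rho t/2}\zeta$. Since $\cA_\theta$ is stable, the second equation of \eqref{sys} has exactly one square integrable solution. Therefore
\begin{equation}\label{rep}
\tilde x=e^{\cA t}\xi+\cL v,\qquad \tilde s_\theta(t)=-\int_t^\infty e^{\cA_\theta^T(\tau-t)}f_\theta(\tau)d\tau .
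\end{equation}
Thus $v=\cL^*f\in L^2(0,\infty;U)$, and substituting for $\tilde x$ gives \eqref{WH}. Conversely, given a solution of \eqref{WH}, define $\tilde x$, $f$ and $\tilde s$ in turn by the same formulas. Then $-b^T\tilde s=\cL^*f=v$, so \eqref{sys} holds.
\end{proof}

\subsection{Existence and Uniqueness}

The next lemma gives uniqueness when $a=0$ and nonexistence when $a\ne0$.

\begin{lemma}\label{key}
Assume (A). Let $\lambda_0\in i\R$ and $a\in U$ satisfy $\Phi(\lambda_0)a=0$. Then $\xi=L(\lambda_0)a$ is bounded. If \eqref{sys} has a complex solution for this $\xi$ and $\zeta=0$, then $a=0$ and the solution is zero.
\end{lemma}

\begin{proof}
We have $a=L(\lambda_0)^*K\xi$. Since $K\xi$ is bounded, so are $a$ and $\xi$. Let $v$ correspond to the solution, so that $v=\cL^*K\tilde x$. For $\lambda\in i\R\setminus\{\lambda_0\}$ put
\[
w(\lambda)=\hat v(\lambda)-\frac{a}{\lambda-\lambda_0}.
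\]
By \eqref{rep} and the resolvent identity, the transform $\hat x$ of $\tilde x$ satisfies
\[
\hat x=(\lambda I-\cA)^{-1}\xi+L(\lambda)\hat v=\frac{\xi}{\lambda-\lambda_0}+L(\lambda)w .
\]
Using the resolvent identity again, we obtain
\begin{align*}
h:=\Phi w&=\big[\hat v-L(\lambda)^*K\hat x\big]+\frac{L(\lambda)^*-L(\lambda_0)^*}{\lambda-\lambda_0}K\xi\\
&=-P_-\big(L^*K\hat x\big)+L(\lambda_0)^*(-\lambda I-\cA^T)^{-1}K\xi .
\end{align*}
The last term is the transform of $1_{\{t<0\}}L(\lambda_0)^*e^{-\cA^Tt}K\xi$. This function lies in $L^2(\R;U)$ by (A), because $K\xi$ is bounded. Hence $h\in H^2_-(U)$. On the other hand,
\[
p:=\frac{\lambda-\lambda_0}{\lambda+1}\,w=\frac{(\lambda-\lambda_0)\hat v-a}{\lambda+1}\in H^2_+(U).
\]
Since $\Phi$ is self-adjoint on $i\R$, the function $(1+\lambda)\langle p,h\rangle=(\lambda-\lambda_0)\langle w,\Phi w\rangle$ is purely imaginary there. Lemma \ref{real} gives $\langle w,\Phi w\rangle=0$ almost everywhere.

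By \eqref{cont}, $\Phi(i\omega)\ge\frac12I$ for large $|\omega|$. So $w$, and with it $p$, vanishes on a set of positive measure, and therefore $p=0$. This means $\hat v=a/(\lambda-\lambda_0)$, which is square integrable on $i\R$ only if $a=0$. Then $v=0$ and $\xi=0$, and the solution is zero by \eqref{rep}.
\end{proof}

\begin{theorem}\label{main}
Assume (A) and fix $\zeta\in X_\infty$.
\begin{enumerate}
\item[(i)] For each $\xi\in X_\infty$, the system \eqref{S1}--\eqref{S2} has at most one solution.
\item[(ii)] It has a solution for every $\xi\in X_\infty$ if and only if
\begin{equation}\label{freq}
\Delta(i\omega)\ne0\quad\text{for all }\omega\in\R .
\end{equation}
In that case $T\ge\delta I$ for some $\delta>0$, and the solution is \eqref{rep} with $v=T^{-1}g$.
\item[(iii)] Suppose $\Delta(i\omega_0)=0$, and take $0\ne a\in\ker\Phi(i\omega_0)$. The real and imaginary parts of $L(i\omega_0)a$ belong to $X_\infty$, and for at least one of them the system with $\zeta=0$ has no solution.
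\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma \ref{key} with $a=0$ to the difference of two solutions. For (iii), solutions for both parts would combine to a complex solution with initial value $L(i\omega_0)a$, contrary to Lemma \ref{key}.

If the system is solvable for every $\xi$, subtracting the solution for $\xi=0$ shows that the same is true with $\zeta=0$. Then \eqref{freq} follows from (iii).

Conversely, assume \eqref{freq}. By \eqref{cont}, the least point of the spectrum of $\Phi(i\omega)$ is continuous in $\omega$ and tends to $1$ at infinity. It never vanishes, because $\Phi(i\omega)$ is invertible. It is thus bounded below by some $\delta>0$, and Plancherel's theorem gives $T\ge\delta I$. Lemma \ref{red} now provides a solution, which is real by (i).
\end{proof}

Under (U) we can determine all solvable initial values, whether or not \eqref{freq} holds.

\begin{theorem}\label{count}
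Assume (U). Then $\Delta$ is analytic in $|\re\lambda|<\alpha$ and has a finite even number $2d$ of imaginary zeros, counted with multiplicity. There are linearly independent real $\sigma_1,\dots,\sigma_d\in X$ and real $\tau_1,\dots,\tau_d\in X$ such that, for $\xi,\zeta\in X_\infty$, the system \eqref{S1}--\eqref{S2} has a solution if and only if
\begin{equation}\label{cond}
\langle\xi,\sigma_j\rangle+\langle\zeta,\tau_j\rangle=0,\qquad 1\le j\le d .
\end{equation}
For each $\zeta$, the solvable $\xi$ form a nonempty affine subspace of $X_\infty$ of codimension $d$. Moreover, there is $\varepsilon>0$ such that every solution satisfies
\begin{equation}\label{decay}
\operatorname*{ess\,sup}_\theta\,\sup_{t\ge0}\,e^{-(\rho/2-\varepsilon)t}\big(|\bar x_\theta(t)|+|s_\theta(t)|\big)<\infty .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the zeros.} In the strip we have $|L_\theta(\pm\lambda)|\le c^2/(\alpha-|\re\lambda|)$. By dominated convergence, $\Phi-I$ is analytic there in the HS norm, and tends to zero as $|\im\lambda|\to\infty$, uniformly in each closed substrip. So $\Delta$ has finitely many zeros in each closed substrip. Since $\Phi(-\lambda)$ is the transpose of $\Phi(\lambda)$, the function $\Delta$ is even, and the number of its imaginary zeros is even.

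Choose $\varepsilon\in(0,\alpha)$ so that there are no zeros with $0<|\re\lambda|\le\varepsilon$. Let $\nu_\pm$ be the winding number of $\omega\mapsto\Delta(\pm\varepsilon+i\omega)$. The argument principle gives $\nu_+-\nu_-=2d$, and evenness gives $\nu_+=-\nu_-$. Hence $\nu_-=-d$.

\emph{Step 2: the index.} Let $Y_\pm=\{v:e^{\pm\varepsilon t}v\in L^2(0,\infty;U)\}$. By Fubini's theorem, $Tv=v-k*v$ on $t>0$, where
\[
k(t)=\int_{\max(0,-t)}^\infty b^Te^{\cA^Tr}Ke^{\cA(r+t)}b\,dr,\qquad \|k(t)\|\le Ce^{-\alpha|t|}.
\]
We have $k(-t)=k(t)^*$, and $I-\hat k=\Phi$ in the strip. So $T$ defines bounded operators $T_\pm$ on $Y_\pm$, which are adjoint to each other under the unweighted pairing. Multiplication by $e^{\varepsilon t}$ carries $T_+$ to the Wiener--Hopf operator with symbol $\Phi(-\varepsilon+i\omega)$. By Proposition \ref{index}, $T_+$ is Fredholm of index $-d$. It is injective by Theorem \ref{main}(i) and Lemma \ref{red}. Therefore $\mathcal N=\ker T_-$ has dimension $d$, and the range of $T_+$ is the annihilator of $\mathcal N$.

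For $v\in Y_-$ and $t<0$, the same use of Fubini's theorem gives
\begin{equation}\label{neg}
(k*v)(t)=b^Te^{-\cA^Tt}\sigma(v),\qquad \sigma(v):=\int_0^\infty e^{\cA^Tr}K(\cL v)(r)dr\in X .
\end{equation}

\emph{Step 3: every $L^2$ solution of \eqref{WH} lies in $Y_+$.} Let $v$ be such a solution, and put $h=v-k*v$ on $\R$. For $t>0$ we have $h=g$, and $\|g(t)\|\le Ce^{-\alpha t}$. Together with \eqref{neg}, this gives $\|h(t)\|\le Ce^{-\alpha|t|}$. By the analytic Fredholm theorem, $\Phi^{-1}\hat h$ is meromorphic in the strip. In $|\re\lambda|\le\varepsilon$ its poles can lie only on $i\R$. It coincides there with the square integrable function $\hat v$, so it has no such poles. Since $\Phi^{-1}$ is bounded for large $|\im\lambda|$, the $L^2$ norms of $\Phi^{-1}\hat h$ on the vertical lines in $|\re\lambda|\le\varepsilon$ are bounded. The Paley--Wiener theorem for a strip gives $v\in Y_+$.

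Now \eqref{rep} and the Cauchy--Schwarz inequality give $\|\tilde x(t)\|\le Ce^{-\varepsilon t}$. As $K$ has a bounded kernel, $|f_\theta(t)|\le Ce^{-\varepsilon t}$ uniformly in $\theta$. The same bound follows for $\tilde s_\theta$ from \eqref{rep}, and then for $\tilde x_\theta$ from \eqref{sys}. This proves \eqref{decay}.

\emph{Step 4: the conditions.} The space $\mathcal N$ is invariant under conjugation, so it has a real basis $w_1,\dots,w_d$. By Steps 2 and 3, equation \eqref{WH} is solvable exactly when $\int_0^\infty\langle g,w_j\rangle dt=0$ for all $j$. This is \eqref{cond} with
\[
\sigma_j=\sigma(w_j),\qquad \tau_j=\int_0^\infty e^{-\rho t/2}(\cL w_j)(t)dt .
\]
Suppose that $w\in\mathcal N$ and $\sigma(w)=0$. By \eqref{neg}, the equation $w=k*w$ then holds on all of $\R$. Hence $\Phi\hat w=0$ on the line $\re\lambda=\varepsilon$, where $\Phi$ is invertible, and so $w=0$. Thus the $\sigma_j$ are linearly independent. Since bounded functions are dense in $X$, the map $\xi\mapsto(\langle\xi,\sigma_j\rangle)_j$ takes $X_\infty$ onto $\R^d$.
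\end{proof}

For one type and $d=0$, Theorems \ref{main} and \ref{count} reduce to \cite[Theorem 5]{CH18}, by \eqref{schur}.

\begin{remark}[Coupling in the drift]
Theorem \ref{main}(i) and Theorem \ref{count} remain true if $\cA$ is any real bounded stable operator on $X$, $b$ is bounded, and $K$ is real, self-adjoint and HS. Solutions are then taken in $L^2(0,\infty;X\times X)$, and \eqref{decay} holds in the norm of $X$. The proofs are the same: the decay of $\Phi-I$ follows from $\|(\lambda I-\cA)^{-1}\|\to0$, and Lemma \ref{key} is needed only for $a=0$. The imaginary zeros of $\Delta$ are the imaginary eigenvalues of the operator $H$, since $(x,s)\mapsto-b^Ts$ maps $\ker(\lambda I-H)$ bijectively onto $\ker\Phi(\lambda)$.

This covers an additional drift $S\bar x$, where $S$ has a real bounded kernel. Assume (U), that $\cA$ and $\Pi$ are bounded, and that $(\cA+S,b)$ is stabilizable by bounded feedback. The optimality equations are \eqref{sys} with $\cA_1=\cA+S$ and $K_1=Q_\Gamma-\Pi S-S^*\Pi$. Since $S$ is compact, the spectrum of $\cA_1$ in $\re\lambda\ge0$ has finite total multiplicity $m$. So there is a real surjection $Z:X\to\C^m$ such that $Z\cA_1=\Lambda Z$ for a matrix $\Lambda$, and $\cA_1$ is stable on $\ker Z$. The pair $(\Lambda,Zb)$ is stabilizable by the Hautus test. Choose a symmetric $P_0$ with $\Lambda-ZMZ^*P_0$ stable, and put $P=Z^*P_0Z$. Then $\cA_1-MP$ is stable, being so on $\ker Z$ and on the quotient. Replacing $\tilde s$ by $\tilde s-P\tilde x$ gives \eqref{sys} with this operator and with $K=K_1-\cA_1^*P-P\cA_1+PMP$. The preceding paragraph therefore applies.
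\end{remark}

For nonnegative state weights, condition \eqref{freq} can be read directly from the model.

\begin{theorem}\label{psd}
Let $K,\zeta$ be given by \eqref{QG}, and let $Q_\theta\ge0$.
\begin{enumerate}
\item[(i)] If $Q_\theta\ge qI$ for some $q>0$ and $\int\tr\Pi_\theta\,dF<\infty$, then (A) holds.
\item[(ii)] Under (A), $\Delta(i\omega)=0$ if and only if some nonzero $z\in X$ satisfies
\begin{equation}\label{hautus}
A_\theta z_\theta=(\tfrac\rho2+i\omega)z_\theta,\qquad Q_\theta(z-\Gamma z)_\theta=0\qquad\text{for almost every }\theta .
\end{equation}
\item[(iii)] Assume (A), and let $Q$ and $\Gamma$ be constant matrices. Unless almost all $A_\theta$ have a common eigenvalue with real part $\rho/2$, the system is uniquely solvable for every $\xi\in X_\infty$. If $Q>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] the system is solvable for every $\xi\in X_\infty$;
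\item[(b)] the system is solvable for every constant $\xi_\theta=x_0\in\R^n$;
\item[(c)] there are no $\omega\in\R$ and $0\ne z_0\in\C^n$ with $\Gamma z_0=z_0$ and $A_\theta z_0=(\frac\rho2+i\omega)z_0$ for almost every $\theta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\theta$ and $\omega$. For $v_\theta\in\C^{n_1}$, put $z_\theta=L_\theta(i\omega)v_\theta$ and $u_\theta=v_\theta-b_\theta^T\Pi_\theta z_\theta$. Then
\begin{equation}\label{open}
\big((\tfrac\rho2+i\omega)I-A_\theta\big)z_\theta=b_\theta u_\theta .
\end{equation}
By \eqref{ARE} and \eqref{open}, $2\re(z_\theta^*\Pi_\theta b_\theta u_\theta)=z_\theta^*(Q_\theta-\Pi_\theta M_\theta\Pi_\theta)z_\theta$. This gives Kalman's return difference identity
\begin{equation}\label{kal}
|v_\theta|^2=|u_\theta|^2+z_\theta^*Q_\theta z_\theta .
\end{equation}

(i) By \eqref{kal}, $\kappa\le q^{-1/2}$. Equation \eqref{ARE} also gives
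$\Pi_\theta=\int_0^\infty e^{\cA_\theta^Tt}(Q_\theta+\Pi_\theta M_\theta\Pi_\theta)e^{\cA_\theta t}dt$. Hence $q\int_0^\infty|e^{\cA_\theta t}|^2dt\le\tr\Pi_\theta$.

(ii) Since $Q-Q_\Gamma=(I-\Gamma)^*Q(I-\Gamma)$, integrating \eqref{kal} gives, for $v\in U$,
\begin{equation}\label{form}
\langle\Phi(i\omega)v,v\rangle=\|u\|^2+\|Q^{1/2}(z-\Gamma z)\|^2 .
\end{equation}
In particular $\Phi(i\omega)\ge0$. If $\Phi(i\omega)v=0$ and $v\ne0$, then $u=0$, and \eqref{hautus} follows from \eqref{open} and \eqref{form}. Also $z\ne0$, because $v=b^T\Pi z$.

Conversely, let $z\ne0$ satisfy \eqref{hautus}, and set $v_\theta=b_\theta^T\Pi_\theta z_\theta$. Then $z_\theta=L_\theta(i\omega)v_\theta$ and $u_\theta=0$. So $v\ne0$, and $v\in U$ by \eqref{kal}. The nonnegative form \eqref{form} vanishes at $v$, whence $\Phi(i\omega)v=0$.

(iii) Let $z\ne0$ satisfy \eqref{hautus}, let $v$ be as above, and put $\bar z=\int z_\theta\,dF$. Then $Qz_\theta=Q\Gamma\bar z$ does not depend on $\theta$. If it were zero, \eqref{kal} would give $v=0$ and hence $z=0$. So $z_\theta\ne0$ for almost every $\theta$, and $\frac\rho2+i\omega$ is a common eigenvalue. The first assertion now follows from (ii) and Theorem \ref{main}.

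If $Q>0$, the second equation of \eqref{hautus} says that $z$ is a constant $z_0$ with $\Gamma z_0=z_0$. Thus (c) implies (a), which implies (b). If (c) fails, then $z_0=L(i\omega)v$ with $0\ne v\in\ker\Phi(i\omega)$. By Theorem \ref{main}(iii), the system with $\zeta=0$ has no solution for $\re z_0$ or for $\im z_0$. This contradicts (b), after subtraction of the solution for $x_0=0$.
\end{proof}

\subsection{A Computational Method}

Suppose that $K$ has a constant kernel $K_0$ and that $\zeta$ is constant. The solution is then determined by $y=\int\tilde x_\theta\,dF$. We show that $y$ can be computed to accuracy $\epsilon$ from a Hamiltonian matrix of order $O(n\log(1/\epsilon))$, into which $F$ enters through finitely many moments. The Schur method used in \cite{CH18} applies to this matrix. The construction uses the classical Laguerre expansion of a stable system; see, e.g., \cite{M90}.

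Let $N_m$ be the $m\times m$ upper triangular matrix with $-1$ on the diagonal and $-2$ above it. Put $\Lambda_m=N_m\otimes I_n$ and $C_m=\sqrt2\,(1,\dots,1)\otimes I_n$. Let $V_\theta=(\cA_\theta+I)(\cA_\theta-I)^{-1}$, and let $E_\theta$ be the block column with entries
$E_{\theta,j}=\sqrt2(I-\cA_\theta)^{-1}V_\theta^j$, $0\le j<m$. Consider
\begin{equation}\label{redsys}
\frac d{dt}\begin{bmatrix}z\\p\end{bmatrix}=H_m\begin{bmatrix}z\\p\end{bmatrix}+\begin{bmatrix}0\\e^{-\rho t/2}C_m^T\zeta\end{bmatrix},\qquad
H_m=\begin{bmatrix}\Lambda_m&-\int E_\theta M_\theta E_\theta^TdF\\C_m^TK_0C_m&-\Lambda_m^T\end{bmatrix},
\end{equation}
with $z(0)=\int E_\theta\xi_\theta\,dF$.

\begin{proposition}
Assume (U) and \eqref{freq}, and let $\cA_\theta$ be bounded. For all large $m$, the matrix $H_m$ has no imaginary eigenvalues, and the unique square integrable solution of \eqref{redsys} satisfies $\|C_mz-y\|_{L^2}\le Cr^m$. Here $C$ is independent of $m$, and $r<1$ depends only on $\alpha$ and the bound on $\cA_\theta$.
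\end{proposition}

\begin{proof}
The $\cA_\theta$ lie in a compact set of matrices with spectra in $\re\lambda\le-\alpha$. So the spectral radii of the $V_\theta$ are at most some $r_0<1$, and Cauchy's formula gives $|E_{\theta,j}|\le Cr^j$ for fixed $r\in(r_0,1)$. The entries of $\sqrt2(1,\dots,1)(\lambda I-N_m)^{-1}$ are $\ell_j(\lambda)=\sqrt2(\lambda-1)^j/(\lambda+1)^{j+1}$. Summing a geometric series gives $(\lambda I-\cA_\theta)^{-1}=\sum_{j\ge0}\ell_j(\lambda)E_{\theta,j}$ on $i\R$. Therefore
\begin{equation}\label{lag}
\big|(i\omega I-\cA_\theta)^{-1}-C_m(i\omega I-\Lambda_m)^{-1}E_\theta\big|\le\frac{Cr^m}{|1+i\omega|}.
\end{equation}
Let $G_m$ be obtained from $G$ by using this approximation of the resolvent. Then $G_m\to G$ uniformly on $i\R$, where $|\det(I-GK_0)|$ is bounded away from zero. As in \eqref{schur},
\[
\det(\lambda I-H_m)=\det(\lambda I-\Lambda_m)\det(\lambda I+\Lambda_m^T)\det(I-G_mK_0).
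\]
So $H_m$ has no imaginary eigenvalues for large $m$. System \eqref{redsys} has the form \eqref{sys} with one type and the stable matrix $\Lambda_m$. It is uniquely solvable by Theorem \ref{main}, whose proof uses (SA) only through stability.

Put $\bar\cL v=\int(\cL v)_\theta\,dF$ and $\mathcal G=\bar\cL\bar\cL^*$. By \eqref{rep},
\[
(I-\mathcal GK_0)y=\int e^{\cA_\theta t}\xi_\theta\,dF+\mathcal G(e^{-\rho t/2}\zeta).
\]
The operator $I-\bar\cL\bar\cL^*K_0$ is invertible because $T=I-\bar\cL^*K_0\bar\cL$ is. Eliminating $p$ from \eqref{redsys} shows that $C_mz$ solves the same equation with $e^{\cA_\theta t}$ replaced throughout by $C_me^{\Lambda_mt}E_\theta$. By \eqref{lag} and Plancherel's theorem, this changes $\mathcal G$ by $O(r^m)$ in operator norm, and the right side by $O(r^m)$ in $L^2$. The estimate follows.
\end{proof}

\section{Extension to Mean Field Games}\label{sec:mfg}

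If each agent in \eqref{dyn}--\eqref{cost} minimizes its own cost, the consistency equations (cf.\ \cite{HCM07,CH18}) are \eqref{S1}--\eqref{S2} with $K=Q\Gamma$ and $\zeta=Q\eta$. This $K$ need not be self-adjoint. For one type, \cite[Theorem 8]{CH18} assumes that the coefficient matrix has $n$ eigenvalues in each open half plane and that its stable subspace is a graph. The following result needs no assumption on an invariant subspace.

\begin{theorem}\label{game}
Assume (A). Let $\Delta_s$ be the determinant \eqref{Phi} formed with $K_s=\frac12(Q\Gamma+\Gamma^*Q)$. If $\Delta_s$ has no imaginary zeros, the game equations have a unique solution for every $\xi\in X_\infty$. If $Q\Gamma$ is self-adjoint, this condition is also necessary, and under (U) the solvable $\xi$ are described by Theorem \ref{count}.
\end{theorem}

\begin{proof}
Theorem \ref{main}, applied to $K_s$, gives $I-\cL^*K_s\cL\ge\delta I$. This operator is the self-adjoint part of $T=I-\cL^*Q\Gamma\cL$. So $T$ is invertible by the Lax--Milgram lemma, and Lemma \ref{red} gives the first assertion. If $Q\Gamma=K_s$, Theorems \ref{main} and \ref{count} apply directly.
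\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The Exact Threshold for Scalar Agents}

\begin{example}
Let $n=1$, with constant $Q=q$, $\Gamma=\gamma$ and $\eta$, and assume (A). Then $K_0=q(2\gamma-\gamma^2)$ for the social problem and $K_0=q\gamma$ for the game. In \eqref{G},
\[
G(i\omega)=\int\frac{M_\theta}{\omega^2+\cA_\theta^2}\,dF,\qquad \cA_\theta^2=(A_\theta-\tfrac\rho2)^2+qM_\theta .
\]
This function decreases to zero as $|\omega|$ grows. So the equations are solvable for all $\xi$ if and only if $K_0G(0)<1$.

Now assume (U) and $K_0G(0)\ge1$, and let $\omega_0\ge0$ solve $K_0G(i\omega_0)=1$. The derivative of $G(i\omega)$ with respect to $\omega^2$ is negative, so $d=1$. To find the one condition, note that \eqref{sys} gives $\tilde x_\theta''=\cA_\theta^2\tilde x_\theta-M_\theta(K_0y+e^{-\rho t/2}\zeta)$. Hence $\mu=\int\tilde x_\theta(\omega_0^2+\cA_\theta^2)^{-1}dF$ satisfies $\mu''+\omega_0^2\mu=-e^{-\rho t/2}\zeta/K_0$. Since $\mu(t)\to0$ by \eqref{decay}, we must have
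\[
\int\frac{\xi_\theta}{\omega_0^2+\cA_\theta^2}\,dF=-\frac{\zeta}{K_0(\omega_0^2+\rho^2/4)} .
\]
By Theorem \ref{count} the solvable $\xi$ form an affine hyperplane, so this condition is also sufficient.

For instance, let $M_\theta=q=1$, and let $A_\theta-\rho/2$ be uniform on $[-h,h]$ with $h>0$. Then $G(0)=(\arctan h)/h<1$. The social problem is solvable for all $\xi$ and all $\gamma$. The game is solvable for all $\xi$ exactly when $\gamma<h/\arctan h$. The unsolvable model of \cite[Example 2]{CH18} is the limiting case $h=0$, $\gamma=1$.
\end{example}

\subsection{A Hamiltonian Operator without a Spectral Gap}

\begin{example}\label{osc}
Let $n=n_1=2$ and $\theta=(\nu,\beta)$, where $\nu$ is standard normal and $\beta$ is independent of $\nu$, with density $2\beta$ on $(0,1)$. Take
\[
A_\theta=\tfrac\rho2I+\nu J,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B_\theta=\beta I,\qquad Q=R=I,
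\]
and any constant matrix $\Gamma$. Then $\Pi_\theta=\beta^{-1}I$, $\cA_\theta=\nu J-\beta I$ and $\int\tr\Pi_\theta\,dF=4$. The eigenvalues of $A_\theta$ are $\rho/2\pm i\nu$, so none is common to almost all types. By Theorem \ref{psd}, the SCE system has a unique solution for every $\xi\in X_\infty$.

However, the spectrum of the operator \eqref{H} on $X\times X$ contains all of $i\R$. To see this, fix $\omega$ and a unit vector $z_0$ with $Jz_0=iz_0$. Put $S_j=\{|\nu-\omega|<1/j,\ \beta<1/j\}$ and $z^j=F(S_j)^{-1/2}1_{S_j}z_0$. Then $\|z^j\|=1$, $\|(\cA-i\omega I)z^j\|\le2/j$ and $\|Kz^j\|\le CF(S_j)^{1/2}$. Hence $(H-i\omega I)(z^j,0)\to0$.

We also have $(A-\frac\rho2I-i\omega I)^*z^j\to0$ and $B^*z^j\to0$, so no bounded feedback makes $(A-\frac\rho2I,B)$ exponentially stable. Finally, for $\Gamma=I$, a uniform population of any one of these types violates condition (c) of Theorem \ref{psd}. In that case every type alone has unsolvable initial values, while the mixed population has none.
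\end{example}

\section{Conclusion}\label{sec:con}

Under (SA) and (A), the SCE equation system of a nonuniform population has at most one solution. It is solvable for all bounded initial means exactly when $\Delta$ has no imaginary zeros, even if the Hamiltonian operator has no spectral gap. With a common stability margin, the number of solvability conditions is half the number of these zeros. These results concern the limiting equations; the optimality loss for finite $N$ without a common stability margin is not addressed here.

\end{document}
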